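# Uncomputable observation thresholds for state feedback control of Markov jump linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how reliably the mode of a discrete-time Markov jump linear system must be observed for mean square stabilization by state feedback. We prove that a number in $(0,1]$ is the critical probability of observation failure of some system with rational data if and only if it is lower semicomputable. In particular, the critical probability of a single system can be uncomputable. The characterization holds for the periodic gains of Ogura, Cetinkaya, Hayakawa and Preciado, with the period left free. It also holds, with different systems, for arbitrary causal controllers.

We then fix a rational hidden-Markov observation process and classify the design of periodic gains by the longest possible run $L$ of missed observations. If $L\le1$ and the process has one observing state, the problem is equivalent to a linear matrix inequality. If $2\le L<\infty$ and the process is irreducible, it is decidable but NP-hard. If $L=\infty$, it is undecidable, already in state dimension three.

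## 1. Introduction

The classical theory of Markov jump linear systems [2] gives necessary and sufficient conditions for stabilization when the controller knows the mode. When the mode is seen through clusters [3], a detector [4], or random sampling [5], the available design conditions are in general only sufficient. Ogura, Cetinkaya, Hayakawa and Preciado [1] proposed a general model in which a second Markov chain decides when the mode is observed. Their gains depend on the last observed mode and, periodically, on its age, and are designed by linear matrix inequalities (LMIs). Their examples suggest that longer periods help and longer outages hurt. This leaves open how much observation a system needs, how long the period must be, and whether the LMIs can be replaced by an exact test.

Exact answers are known in neighbouring problems. Xue and Guo [6] characterized stabilizability with a hidden mode by Riccati-like equations, for nonlinear controllers and under an identifiability assumption. A continuous-time counterpart appears in [7]. Exact conditions are also known for packet-loss models in which the mode is observed with a delay of one step [8]. Kalman filtering with lost measurements has a critical loss probability [9], which is determined in [10].

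In this paper, we show that no such answer exists for lost mode observations. Our main result, Theorem 4.1, identifies the positive critical failure probabilities of rational systems with the lower semicomputable numbers in $(0,1]$. This holds both for the controllers of [1] and for arbitrary causal controllers, so the difficulty is not caused by the controller structure. Theorems 4.2–4.4 then relate the complexity of the design problem of [1] to the length of the outages.

NP-hardness is familiar in structured feedback design [11, 12]. Undecidability is known for the lower spectral radius [13] and for partially observed Markov decision processes [14]. In those two problems the controller chooses from a finite set. Here it measures the state exactly and applies an unconstrained input, and our main task is to prevent it from profiting from this freedom.

The form of Theorem 4.1 follows the characterization of the entropies of multidimensional shifts in [15]. We borrow three devices: averaging over random frames, known as twirling [16]; the evaluation of Diophantine polynomials by matrix products [17]; and a rank-one reset matrix [18].

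Section 2 states the problems. Section 3 constructs two families of systems and determines exactly when they can be stabilized. Section 4 proves the main theorems, and Section 5 applies them to the observation processes of [1].

### Notation

We write $\mathbb N=\{0,1,\dots\}$ and $[N]=\{1,\dots,N\}$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathbb 1(\cdot)$ is an indicator. For $y\in\mathbb N^h$, let $|y|=y_1+\dots+y_h$. Inequalities between symmetric matrices refer to definiteness. A real number $\alpha$ is *lower semicomputable* if the set of rationals below $\alpha$ is recursively enumerable.

## 2. Problem formulation

Let $r$ be a Markov chain on $[N]$ with transition probabilities $p_{ij}$. Consider the system

$$
\Sigma:\quad x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k),\qquad x(k)\in\mathbb R^n,\ u(k)\in\mathbb R^m .
$$

We call $\Sigma$ *rational* if all $A_i$, $B_i$ and $p_{ij}$ are rational.

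### 2.1 State feedback with hidden-Markov mode observation

Following [1], an observation process consists of a Markov chain $s$ on $[M]$, independent of $r$ and with transition matrix $Q$, and a map $f\colon[M]\to\{0,1\}$. The controller receives $o(k)=r(k)$ if $f(s(k))=1$, and $o(k)=0$ otherwise. The states in $f^{-1}(1)$ are called *observing*.

Let $Q_0$ be the principal submatrix of $Q$ indexed by $f^{-1}(0)$. The *outage rate* $\vartheta$ is the spectral radius of $Q_0$, with $\vartheta=0$ if $f\equiv1$. The *longest outage* $L$ is the supremum of the lengths of runs of missed observations that have positive probability for some $s(0)$. Thus $L=\infty$ if and only if $\vartheta>0$.

**Definition 2.1.** A *causal controller* is a sequence of arbitrary maps

$$
u(k)=g_k\bigl(x(0),\dots,x(k),o(0),\dots,o(k)\bigr).
$$

It is *smooth* if each $g_k$, as a function of the states, vanishes at the origin and is differentiable there. It is *periodic* if, for some $T\ge1$,

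$$
u(k)=K_{\sigma(k),\rho(k)}\,x(k).
$$

Here $\sigma(k)$ is the last observed mode. The clock $\rho(k)\in[T]$ equals $1$ at observation times and otherwise advances cyclically by one. If there is no observation at time $0$, then $\sigma(0)$ and $\rho(0)$ are arbitrary.

The periodic controllers are those of [1]. The smooth controllers include them, as well as all time-varying linear controllers of any order started from rest.

### 2.2 Stability and the critical probability

**Definition 2.2.** A controller *stabilizes* $\Sigma$ if there are $C>0$ and $\lambda\in[0,1)$ such that $E\|x(k)\|^2\le C\lambda^k\|x(0)\|^2$ for all $k$ and all $x(0)$, $r(0)$, $s(0)$. For a periodic controller, the bound must also hold for all $\sigma(0)$ and $\rho(0)$.

This is the mean square stability of [1]. Our first problem is the decision form of [1, Problem 2.8], with the period free.

**Problem 2.3 (Stabilization).** Fix an observation process with rational $Q$. Given a rational system, decide whether some periodic controller stabilizes it.

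Now let observations fail independently with probability $p$, so that $\vartheta=p$. Let $p_{\rm per}(\Sigma)$ be the supremum of those $p\in[0,1]$ for which a periodic controller stabilizes $\Sigma$, with $\sup\emptyset=0$. Define $p_{\rm all}(\Sigma)$ in the same way for causal controllers.

**Problem 2.4 (Critical probability).** Determine the values that $p_{\rm per}$ and $p_{\rm all}$ take on rational systems.

## 3. Analysis of closed-loop systems

In the systems of this section, one observation lets the controller cancel the unstable part of the state. Stability therefore depends on what happens during an outage. Given a controller, let $x^\circ$ be its *blind run*, the trajectory obtained when $o\equiv0$. Let $\pi_k$ be the probability that no observation occurs before time $k$.

**Lemma 3.1.** We have

$$
E\bigl[\|x(k)\|^2\,\mathbb 1(\text{no observation before }k)\bigr]=\pi_k\,E\|x^\circ(k)\|^2 .
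$$

For every $p>\vartheta$, we have $\pi_k=O(p^k)$. If $\vartheta>0$, some choice of $s(0)$ gives $\pi_k\ge\vartheta^k$ for all $k$.

*Proof.* The identity follows from the independence of $r$ and $s$. For $k\ge1$, the number $\pi_k$ is a row sum of $Q_0^{k-1}$ if $f(s(0))=0$, and is zero otherwise. This gives the upper bound. For the lower bound, let $s(0)$ index a largest entry of a nonnegative right eigenvector of $Q_0$ for $\vartheta$. ∎

### 3.1 Smooth controllers

Let $d\ge2$. A *family* $\mathcal M$ consists of rational stochastic $J\times J$ matrices $S_a$ and rational $n\times n$ matrices $M_{a,j}$, where $a\in[d]$ and $j\in[J]$. Given a word $w=a_1\cdots a_\ell$ and an index $j_1$, draw $j_{t+1}$ from row $j_t$ of $S_{a_t}$. Define

$$
\Phi(w)=\max_{j_1}E\|M_{a_\ell,j_\ell}\cdots M_{a_1,j_1}\|_F^2,
\qquad
\mu(\mathcal M)=\inf_{\ell\ge1}\ \min_{w\in[d]^\ell}\Phi(w)^{1/\ell}.
$$

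For $J=1$, the number $\mu(\mathcal M)$ is the square of the lower spectral radius. We will build a system in which a blind smooth controller can do no better than spell a word.

Define four pairs of linear expressions:

| $b$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\varphi_b(x,u)$ | $u$ | $2x-u$ | $3d\,u$ | $3d\,(x-u)$ |
| $\psi_b(x,u)$ | $2x-u$ | $u$ | $x-u$ | $u$ |

For real $\kappa,\kappa'$, put $W(\kappa,\kappa')=\sum_b\varphi_b(1,\kappa)^2\psi_b(1,\kappa')^2$.

**Lemma 3.2.** We have $W(0,0)=0$ and $W(1,1)=2$. If $\kappa\ge1/d$, then $W(\kappa,\kappa')\ge2$ for every $\kappa'$.

*Proof.* With $e=1-\kappa$ and $e'=1-\kappa'$,

$$
W=2(1-ee')^2+2(e-e')^2+9d^2\bigl(\kappa^2e'^2+\kappa'^2e^2\bigr).
$$

The two values follow. Let $\kappa\ge1/d$. If $|e'|\ge1/2$, the last term is at least $9/4$. Otherwise $\kappa'>1/2$, and the last term is at least $2e^2+2e'^2$. The first term is at least $2-4ee'\ge2-2e^2-2e'^2$. ∎

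Let $\mathcal U$ be the set of $n\times n$ matrices that are the product of a diagonal sign matrix and a power of the cyclic shift. If $U$ is uniform on $\mathcal U$, then for every $n\times n$ matrix $K$,

$$
E[U]=0,\qquad E[U^\top KU]=\frac{\operatorname{tr}K}{n}\,I. \tag{1}
$$

We now define the rational system $\Sigma(\mathcal M)$. Its modes are the tuples

$$
(i,a,b,j,U,V)\in[2]\times[d]\times[4]\times[J]\times\mathcal U^2 .
$$

They evolve as follows, with all draws independent.

- The *stage* $i$ alternates between 1 and 2.
- At every step, $(U,V)$ is replaced by $(V,V')$ with $V'$ uniform.
- From stage 1 to stage 2, the triple $(a,b,j)$ is kept.
- From stage 2 to stage 1, the new $j$ is drawn from row $j$ of $S_a$, and the new $(a,b)$ is uniform.

The input has $2d-1$ blocks $u_1,\dots,u_{d-1},u'_1,\dots,u'_d\in\mathbb R^n$. We abbreviate $u_d=x-u_1-\dots-u_{d-1}$. The dynamics are

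$$
x^+=VU^\top\varphi_b(x,u_a)\quad\text{in stage 1},\qquad
x^+=VM_{a,j}U^\top\psi_b(x,u'_a)\quad\text{in stage 2}. \tag{2}
$$

**Proposition 3.3.** For every observation process, the following statements are equivalent:

1. A periodic controller stabilizes $\Sigma(\mathcal M)$.
2. A smooth controller stabilizes $\Sigma(\mathcal M)$.
3. $\vartheta^2\mu(\mathcal M)<2d$.

*Proof.* The implication [1 ⇒ 2] is clear. Write $(U_k,U_{k+1})$ for the last two entries of $r(k)$, and put $\xi(k)=U_k^\top x^\circ(k)$.

[2 ⇒ 3] We may assume $\vartheta>0$. Replace $x(0)$ by $\epsilon x(0)$ and let $\epsilon\to0$. There are finitely many mode and observation paths of each length, so the stability bound passes to the linearized controller. We may therefore assume that, in the blind run,

$$
u(k)=\sum_{t\le k}K(k,t)\,x^\circ(t)
$$

with deterministic matrices $K(k,t)$. Let $\kappa_a(k)$ and $\kappa'_a(k)$ be the traces, divided by $n$, of the coefficients of $x^\circ(k)$ in $u_a(k)$ and $u'_a(k)$. The definition of $u_d$ gives $\sum_{a\in[d]}\kappa_a(k)=1$.

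Start in stage 1 with a fixed $j$, a uniform $(a,b,U_0,U_1)$, and $x(0)=U_0\xi_0$ for a fixed $\xi_0$. Condition on the whole sequence of triples $(a,b,j)$. The matrices $U_k$ remain independent and uniform. By (2) and induction, $\xi(k)$ depends only on $U_0,\dots,U_{k-1}$. Hence (1) gives

$$
E\bigl[U_k^\top u_a(k)\mid U_0,\dots,U_{k-1}\bigr]=\kappa_a(k)\,\xi(k),
$$

and likewise for $u'_a$. The conditional mean of $\xi$ is thus multiplied by $\varphi_b(1,\kappa_a(k))$ in stage 1 and by $\psi_b(1,\kappa'_a(k))M_{a,j}$ in stage 2. Jensen's inequality, followed by averaging over the triples, yields

$$
E\|x^\circ(2\ell)\|^2\ge\sum_{w\in[d]^\ell}\left(\prod_{t=1}^{\ell}\frac{W\bigl(\kappa_{a_t}(2t-2),\kappa'_{a_t}(2t-1)\bigr)}{4d}\right)E\|M_{a_\ell,j_\ell}\cdots M_{a_1,j_1}\xi_0\|^2 .
$$

Keep a single word $w$ for which $\kappa_{a_t}(2t-2)\ge1/d$ for all $t$. This choice does not depend on $j$ or $\xi_0$. By Lemma 3.2, its coefficient is at least $(2d)^{-\ell}$. Sum over an orthonormal basis of vectors $\xi_0$, maximize over $j$, and apply Lemma 3.1. We obtain

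$$
nC\lambda^{2\ell}\ge\vartheta^{2\ell}(2d)^{-\ell}\Phi(w)\ge\bigl(\vartheta^2\mu(\mathcal M)/2d\bigr)^\ell
$$

for all $\ell$, which proves statement 3.

[3 ⇒ 1] Choose a word $w$, of length $\ell$, and a number $\nu>0$ such that

$$
(2d)^{-\ell}\Phi(w)\le\nu^{2\ell},\qquad \vartheta\nu<1 .
$$

Each $\varphi_b$ and $\psi_b$ has a nonzero coefficient of $u$. We can therefore choose $K_{\gamma,1}$ so that $x^+=0$ in mode $\gamma$. The state then vanishes after the first observation.

Let $a(\delta)$ be the letter in position $\lceil\delta/2\rceil$ of $www\cdots$. For $2\le\delta\le T$, define $K_{\gamma,\delta}$ by

$$
u_a=\mathbb 1\bigl(a=a(\delta)\bigr)x,\qquad u'_a=\mathbb 1\bigl(a=a(\delta-1)\bigr)x .
$$

Consider two blind steps that begin in stage 1 with clock $\delta$, where $2\le\delta<T$. They multiply $\xi$ by $M_{a,j}$ if $a=a(\delta)$ and $b\in\{1,2\}$, and by zero otherwise. When $(a,b)$ is freshly drawn, the first case has probability $1/(2d)$. Hence a stretch of $2\ell$ such steps that spells $w$, starting at a positive time, multiplies $E\|x^\circ\|^2$ by at most $\nu^{2\ell}$.

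In the blind run, the stage and the clock are deterministic. Remove from $\{0,\dots,k-1\}$ the time $0$ and the times with clock $1$. In each remaining interval, disjoint stretches cover all but at most $4\ell$ steps. Every uncovered or removed step multiplies $\|x\|^2$ by at most $c\nu$. Here $c\ge1$ is independent of $T$, because the gains come from a fixed finite set. Therefore

$$
E\|x^\circ(k)\|^2\le\nu^k\,c^{(4\ell+1)(k/T+2)}\,\|x(0)\|^2 .
$$

Choose $T$ so that $\vartheta\nu c^{(4\ell+1)/T}<1$. Lemma 3.1 then gives stability. ∎

To prescribe the value of $\mu$, we use the Davis–Putnam–Robinson–Matiyasevich theorem [19]: every recursively enumerable subset of $\mathbb N^2$ is the projection of the set of zeros in $\mathbb N^q$ of an integer polynomial, for some $q$.

**Lemma 3.4.** Let $\theta\in(0,1]$ be lower semicomputable. There is a nonnegative integer polynomial $D(y_1,\dots,y_h)$ with the following properties.

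1. Every zero $y\in\mathbb N^h$ satisfies $y_h\le\theta\bigl(|y|-\sqrt{|y|}\bigr)$.
2. For each $\theta'<\theta$, there are zeros $y\in\mathbb N^h$ with $y_h\ge\theta'|y|$ and $|y|$ arbitrarily large.

*Proof.* The set $\{(y_1,y_2)\in\mathbb N^2:y_1<\theta y_2\}$ is recursively enumerable. Let $D_0(y_1,\dots,y_q)$ represent it. Put $h=q+3$ and

$$
D=D_0^2+\bigl(|y|-y_{q+1}^2\bigr)^2+\bigl(y_2y_h-y_1(|y|-y_{q+1})\bigr)^2 .
$$

At a zero we have $y_h=(y_1/y_2)(|y|-\sqrt{|y|})$, which proves property 1.

For property 2, fix a zero of $D_0$ with $y_1/y_2>\theta'$. For a large integer $t$, put $y_{q+1}=ty_2$ and $y_h=y_1(t^2y_2-t)$. Choose $y_{q+2}$ so that $|y|=t^2y_2^2$. This value is nonnegative for large $t$, since $y_1<y_2$. Then $D(y)=0$, and $y_h/|y|\to y_1/y_2$. ∎

**Lemma 3.5.** For every lower semicomputable $\alpha\in(0,1]$, there is a family with $J=1$ and $\mu(\mathcal M)=\alpha^{-2}$.

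*Proof.* Take an integer $\Lambda>1/\alpha$ and define $\theta\in(0,1]$ by $\Lambda^{1-\theta}=1/\alpha$. This number is lower semicomputable, so Lemma 3.4 provides a polynomial $D$.

Let $v(y)$ be the vector whose entries are $\Lambda^{|y|-y_h}$ and the products of $\Lambda^{|y|}$ with all monomials in $y$ of degree at most $\deg D$. Increasing $y_a$ by one acts on $v(y)$ by an integer matrix $M_a$. Moreover,

$$
g(y)=\Lambda\bigl(\Lambda^{|y|-y_h}+\Lambda^{|y|}D(y)\bigr)
$$

equals $c^\top v(y)$ for an integer vector $c$. Add a letter $\#$ with $M_\#=v(0)c^\top$. Write $M_w$ for the product along a word $w$.

For every $y$ we have $g(y)\ge\alpha^{-(|y|+1)}$. This follows from property 1 if $D(y)=0$, and from $D(y)\ge1$ otherwise. A block that has letter counts $y$ and is then ended by $\#$ multiplies $v(0)$ by $g(y)$. Splitting into such blocks, we obtain

$$
\|M_\#M_w^R\|\ge\alpha^{-(R\ell+1)}
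$$

for every word $w$ of length $\ell$ and every $R\ge1$. Letting $R\to\infty$ gives $\|M_w\|\ge\alpha^{-\ell}$. Hence $\mu\ge\alpha^{-2}$.

Conversely, the matrix of a block has rank one and nonzero eigenvalue $g(y)$. Its powers show that $\mu\le g(y)^{2/(|y|+1)}$. Property 2 now gives $\mu\le\Lambda^{2(1-\theta)}=\alpha^{-2}$. ∎

### 3.2 Arbitrary causal controllers

A nonsmooth controller may be able to recover the matrices $U_k$ from the state, so a different system is needed. In the next one, the controller may learn all past modes except for one sign. That sign stays hidden when a random integer solves a certain equation.

**Proposition 3.6.** Let $\alpha\in(0,1]$ be lower semicomputable. There is a rational system that, for every observation process, is stabilized by some causal controller if and only if $\vartheta<\alpha$.

*Proof.* Choose a rational $\Lambda>0$ such that $\beta=\alpha\Lambda^2/2$ satisfies $1<\beta<3/\alpha$. Put $\theta=\log\beta/\log(3/\alpha)\in(0,1)$. For fixed $\Lambda$, this is locally a computable increasing function of $\alpha$, so $\theta$ is lower semicomputable. Take $D$ from Lemma 3.4, and define

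$$
\Delta(y,e)=\bigl(e-D(y)\bigr)\bigl(e-2^{y_h}\bigr).
$$

*The system.* The state is $x=(\xi,\zeta,\eta)$, where $\xi$ and $\eta$ are scalars. The input is $(u_1,u_2,u_3)\in\mathbb R^3$. The mode runs through *rounds* with four parts.

1. *Start.* There is one step, with $\xi^+=\Gamma\xi$. The integer $\Gamma$ is chosen below.
2. *Writing.* There are $h$ stages. A fair coin makes each step either a *stay*, with $\xi^+=\Lambda u_1$, or an *advance*, with $\xi^+=\Lambda(\xi-u_1)$. An advance ends the stage. Let $y_a$ be the number of stays in stage $a$.
3. *Guessing.* Each step is the digit 0, the digit 1, or a *stop*, with probability $1/3$ each, and $\xi^+=\xi$. Let $e\ge1$ be the integer whose binary expansion is 1 followed by the digits drawn. The stop ends this part and draws a fair sign $\varepsilon$.
4. *Test.* There is one step, with $\xi^+=\xi+\varepsilon u_1$.

In every step we also add $\varepsilon'u_2$ to $\xi^+$, where $\varepsilon'$ is a fresh fair sign. The mode consists of $\varepsilon'$, of $\varepsilon$ during the stop and the test, and of a *label*. The label is a positive integer that encodes the kind of step, the stage, and the coin or digit. The modes thus form a finite Markov chain. We set $\eta^+=(\text{label})\cdot u_3$.

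The vector $\zeta$ computes $\Delta$. Let $v(y,e)$ list all products of $e^i2^{jy_h}$, for $0\le i\le2$ and $0\le j\le1$, with the monomials in $y$ of degree at most $\deg D$. Each stay, advance and digit acts on $v$ by an integer matrix, and $\Delta$ is a linear form in $v$. We update $\zeta$ as follows.

- The start sets $\zeta^+=u_3\,v(0,1)$.
- Stays, advances and digits apply their matrices to $\zeta$.
- The stop writes $\varepsilon$ times the linear form into the first coordinate and clears the others.
- The test clears $\zeta$.

We scale all matrices acting on $\zeta$ by one positive rational number, so that their norms are at most $1/2$. At the test of a complete round, the first coordinate of $\zeta$ is then $c\,\varepsilon\Delta(y,e)$, where $c$ is a positive multiple of the input $u_3$ used at the start.

For $p>0$, define

$$
G_p(y)=\Gamma^2p^2\Bigl(\frac{p\Lambda^2}{2}\Bigr)^{|y|+h}\sum_{e\ge1:\ \Delta(y,e)=0}\Bigl(\frac p3\Bigr)^{1+\lfloor\log_2e\rfloor}. \tag{3}
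$$

If $D(y)=0$, the term $e=2^{y_h}$ and Lemma 3.4 show that $G_\alpha(y)/\Gamma^2$ is at least a constant times $\beta^{\sqrt{|y|}}$. If $D(y)\ge1$, the term $e=D(y)$ shows that it is at least $\beta^{|y|}$ divided by a polynomial in $|y|$. There are only polynomially many $y$ of each size. We can therefore fix $\Gamma$ so large that

$$
\sum_{y\in\mathbb N^h}\frac1{G_\alpha(y)}\le1. \tag{4}
$$

*Necessity.* Suppose that $\vartheta\ge\alpha$ and that a causal controller is stabilizing. Consider its blind run from a start mode, with $x(0)=(1,0,0)$. Lemma 3.1 gives

$$
\sum_k\alpha^kE[\xi(k)^2]<\infty. \tag{5}
$$

Let $\tau$ and $\tau'$ be the starting times of two consecutive rounds, and condition on the modes before $\tau$. For a sequence $\omega$ of $t$ coin outcomes in the writing part, put

$$
X(\omega)=\Gamma^{-1}\Lambda^{-t}E[\xi(\tau+1+t)\mid\omega].
$$

The current input does not depend on the current coin or on the current sign $\varepsilon'$. Hence

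$$
X(\emptyset)=\xi(\tau),\qquad X(\omega,\text{stay})+X(\omega,\text{advance})=X(\omega).
$$

At most $(t+1)^h$ sequences of length $t$ have fewer than $h$ advances. By (5) and Jensen's inequality, they satisfy $X(\omega)^2=O(\beta^{-t})$ uniformly. The sum of $X$ over them therefore tends to zero. Identifying each completed sequence with its vector $y$, we conclude that

$$
\xi(\tau)=\lim_{t\to\infty}\sum_{|y|\le t}X(y). \tag{6}
$$

If $\Delta(y,e)=0$, no state up to the time of the test depends on $\varepsilon$. The input at the test does not depend on it either. Consequently,

$$
E[\xi(\tau')\mid y,e]=\Gamma\Lambda^{|y|+h}X(y).
$$

The pair $(y,e)$ has probability $2^{-|y|-h}3^{-1-\lfloor\log_2e\rfloor}$, and its round lasts $|y|+h+\lfloor\log_2e\rfloor+3$ steps. Jensen's inequality, and then the Cauchy–Schwarz inequality with (4) and (6), give

$$
E\bigl[\alpha^{\tau'-\tau}\xi(\tau')^2\bigr]\ge\sum_yG_\alpha(y)X(y)^2\ge\xi(\tau)^2 .
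$$

By induction, the start of every round contributes at least $1$ to the sum in (5). This is a contradiction.

*Sufficiency.* Let $\vartheta<p<\alpha$. Then $(p\Lambda^2/2)(p/3)^{\theta'}<1$ for some $\theta'<\theta$. By Lemma 3.4, there is a zero $y^*$ of $D$ with $G_p(y^*)<1$.

We may assume $x(0)\ne0$. Set $u_3(k)=2^{-k}\|x(0)\|$. Then $\zeta$ and $\eta$ decay exponentially, and $\eta$ reveals every past label. At the first observation, set $u_1=0$ and use $u_2$ to cancel $\xi$. From then on, keep $u_1=u_2=0$. Before that observation, take $u_2=0$ and choose $u_1$ as follows.

- Until a start label has been seen, take $u_1=0$.
- In the writing part, take $u_1=\xi$ when $y^*$ prescribes a stay, and $u_1=0$ otherwise. Any departure from $y^*$ then makes $\xi$ zero.
- At a test with $\Delta\ne0$, read $\varepsilon$ from $\zeta$ and take $u_1=-\varepsilon\xi$.
- In all other cases, take $u_1=0$.

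In the blind run, $\xi$ survives a complete round only if $y=y^*$ and $\Delta=0$. By (3), each complete round multiplies $E[p^\tau\xi(\tau)^2]$ by $G_p(y^*)<1$.

Within any round, including an initial incomplete one, $|\xi|$ grows by a bounded factor, and the expected duration is bounded. Hence $\sum_kp^kE[\xi(k)^2]\le C\|x(0)\|^2$ in the blind run. Since $p>\vartheta$, Lemma 3.1 gives stability. ∎

## 4. Design of feedback gains: exact conditions and their limits

The first theorem solves Problem 2.4.

**Theorem 4.1.** For $\alpha\in(0,1]$, the following statements are equivalent:

1. $\alpha$ is lower semicomputable.
2. $\alpha=p_{\rm per}(\Sigma)$ for some rational system $\Sigma$.
3. $\alpha=p_{\rm all}(\Sigma)$ for some rational system $\Sigma$.

In statements 2 and 3, the system can be chosen so that, for every hidden-Markov observation process, a stabilizing controller of the respective class exists exactly when $\vartheta<\alpha$. For the system chosen in statement 2, the same criterion holds for smooth controllers.

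*Proof.* Assume statement 1, and take the family of Lemma 3.5. Repeat letters until $2d$ is a perfect square, and multiply all matrices by $\sqrt{2d}$. The new family has $\mu=2d/\alpha^2$, so the condition in Proposition 3.3 becomes $\vartheta<\alpha$. Together with Proposition 3.6, this proves statements 2 and 3 and the final assertions.

For the converses, we use Tarski's theorem that the first-order theory of the reals is decidable [20]. It suffices to express the set of stabilizable failure probabilities as a union $\bigcup_HI_H$, where a first-order formula for $I_H$ is computable from $H$. Indeed, a rational number is below the supremum exactly when some $I_H$ contains a larger number, and this can be tested for each $H$.

For periodic controllers, let $I_H$ be the set of $p$ for which period $H$ suffices. By [1, Proposition 3.3], stability is equivalent to the solvability of finitely many Lyapunov inequalities. Their coefficients are polynomials in $p$ and the gains, which gives the required formula.

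For causal controllers, let $p\in I_H$ if there is a $C$ with the following property. For every $x(0)$, there are causal inputs such that, for all $r(0)$ and $s(0)$,

$$
E\|x(H)\|^2\le\tfrac12\|x(0)\|^2,\qquad E\|x(k)\|^2\le C\|x(0)\|^2\quad(k\le H).
$$

The inputs form finitely many real variables, indexed by paths of $(r,s)$. Causality says that paths with equal states and observations up to time $k$ have equal inputs at time $k$. The condition is therefore first order. A stabilizing controller satisfies it for large $H$. Conversely, restarting such inputs every $H$ steps gives a stabilizing controller. ∎

We turn to Problem 2.3, beginning with isolated misses. The argument is the second-moment method familiar from delayed mode observation [8].

Suppose that there is one observing state and that $L\le1$. Let $p$ be the probability of leaving that state. Put $F_i=[A_i\ \ B_i]$, and let $\langle Z\rangle$ denote the leading $n\times n$ block of an $(n+m)\times(n+m)$ matrix $Z$.

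**Theorem 4.2.** If $L\le1$ and there is exactly one observing state, the following statements are equivalent:

1. A causal controller stabilizes $\Sigma$.
2. A periodic controller with $T=2$ stabilizes $\Sigma$.
3. There are matrices $Z_i>0$ and $Z'_i>0$ such that, for all $l\in[N]$,

$$
\begin{aligned}
\langle Z'_l\rangle&>p\,F_lZ_lF_l^\top,\\
\langle Z_l\rangle&>(1-p)\sum_ip_{il}F_iZ_iF_i^\top+\sum_{i,j}p_{ij}p_{jl}F_jZ'_iF_j^\top .
\end{aligned}\tag{7}
$$

*Proof.* Start $s$ in the observing state. Let $Z_i(k)$ be the second moment of $(x(k),u(k))$ on the event $o(k)=i$. Let $Z'_i(k)$ be its second moment on the event that $o(k)=0$ and $o(k-1)=i$, with $Z_i'(0)=0$. Conditionally on the latter event, $r(k)$ is independent of $(x(k),u(k))$. Hence (7) holds with equality when its left sides are taken at time $k+1$ and its right sides at time $k$.

[1 ⇒ 3] Sum these identities over $k<H$, over all initial modes, and over an orthonormal basis of initial states. As $H\to\infty$, the differences between the two sides tend to $0$ in the first line and to $I$ in the second. Add $\epsilon I$ to every $Z'_i$, with $\epsilon$ small and fixed. Both lines become strict for large $H$. Finally, add a sufficiently small multiple of $I$ to every $Z_i$.

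[3 ⇒ 2] Let $K_{i,1}$ be the lower left block of $Z_i$ multiplied on the right by $\langle Z_i\rangle^{-1}$. Define $K_{i,2}$ from $Z'_i$ in the same way. A Schur complement gives

$$
Z_i\ge\begin{bmatrix}I\\K_{i,1}\end{bmatrix}\langle Z_i\rangle\begin{bmatrix}I\\K_{i,1}\end{bmatrix}^{\top},
$$

and similarly for $Z'_i$. The closed-loop recursion for the second moments of the state is a positive linear map. By (7), it sends the positive definite tuple $(\langle Z_i\rangle,\langle Z'_i\rangle)_i$ strictly below itself. Its powers therefore decay exponentially. Since the first observation occurs by time $1$, the controller is stabilizing.

The implication [2 ⇒ 1] is clear. ∎

Two consecutive misses already make the problem hard.

**Theorem 4.3.** If $L<\infty$, then Problem 2.3 is decidable. If $Q$ is irreducible and $L\ge2$, then it is NP-hard, even for $n=1$.

*Proof.* Let $L<\infty$. The first observation occurs by time $L$, and the earlier steps affect only the constant in Definition 2.2. Afterwards, the age of the last observation never exceeds $L$. Period $L+1$ therefore reproduces every periodic controller, and Tarski's theorem decides this case.

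For hardness, take a subset sum instance $\sum_{j=1}^hc_j\kappa_j=c_0$, with $\kappa\in\{0,1\}^h$ and positive integers $c_j$. Let the input be $(u,u')\in\mathbb R^{2h}$. Let $(\varphi_i,\psi_i)$ run through the $2h+1$ pairs of linear forms

$$
(u_j,\ u'_j),\qquad(x-u_j,\ x-u'_j),\qquad\Bigl(\sum_jc_ju_j-c_0x,\ x\Bigr).
$$

The modes are $0$, $(1,i)$ and $(2,i)$, with dynamics $x^+=x$, $x^+=\varphi_i$ and $x^+=\Lambda\psi_i$, respectively. Mode $0$ is kept with probability $1/2$, and otherwise moves to a uniformly chosen $(1,i)$. Mode $(1,i)$ moves to $(2,i)$, which moves to $0$.

If $\kappa$ solves the instance, take $u_j=\kappa_jx$ and $u'_j=(1-\kappa_j)x$. The state stays bounded until the first complete excursion from mode $0$, and is zero afterwards. This constant gain is stabilizing.

If there is no solution, put $\epsilon=(1+2\sum_{j\ge1}c_j)^{-1}$. Then, for all real vectors $\kappa,\kappa'$,

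$$
\sum_i\varphi_i(1,\kappa)^2\psi_i(1,\kappa')^2\ge\epsilon^2. \tag{8}
$$

Indeed, $\max(|\kappa'_j|,|1-\kappa'_j|)\ge1/2$. If (8) failed, each $\kappa_j$ would lie within $2\epsilon$ of $\{0,1\}$. Rounding would leave an integer residual of absolute value less than $1$, and so would give a solution.

Fix a closed walk of $s$, of length $t\ge3$ and probability $\pi>0$, whose second and third states are not observing. Restrict attention to paths on which $s$ repeats this walk and $r$ follows blocks $0,(1,i),(2,i),0,\dots,0$ of length $t$, with arbitrary indices $i$. On these paths, the gains do not depend on the indices. By (8), each block multiplies the restricted second moment by at least

$$
\frac{\pi\,2^{-t}\Lambda^2\epsilon^2}{2h+1}.
$$

An integer $\Lambda$ of polynomial bit length makes this factor at least $1$. No periodic controller is then stabilizing. ∎

Finally, we consider unbounded outages.

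**Theorem 4.4.** If $L=\infty$, then Problem 2.3 is undecidable, even for $n=3$ and certain fixed $m$ and $N$. No computable function of the system data bounds the least stabilizing period. If $\vartheta$ is also rational, the problem is undecidable for $n=1$.

*Proof.* It is undecidable whether some product of six given integer $3\times3$ matrices is zero [21]. Such matrices form a family with $J=1$ and $d=6$. It has $\mu=0$ if a zero product exists, and $\mu\ge1$ otherwise. Multiply the matrices by an integer $\Lambda$ with $\vartheta^2\Lambda^2\ge12$. By Proposition 3.3, a periodic controller stabilizes $\Sigma(\mathcal M)$ exactly when a zero product exists. Since each fixed period can be tested, a computable bound on the period is impossible.

For $n=1$, we use probabilistic automata. It is undecidable whether a rational automaton with two letters accepts some word with probability greater than a given rational threshold [22]. By mixing the initial distribution with an absorbing state, we may take the threshold to be $3/4$.

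Let $S_1,S_2$ be the transition matrices of the automaton, and put $M_{1,j}=M_{2,j}=1$. Let every row of $S_3$ be the initial distribution. Put $M_{3,j}=2$ if state $j$ is rejecting, and $M_{3,j}=0$ otherwise.

Starting from the initial distribution, a word $v\in\{1,2\}^*$ followed by the letter $3$ multiplies the second moment by four times the rejection probability of $v$. It also restores the initial distribution. If all these factors are at least $1$, then $\mu\ge1$. If one is less than $1$, repeating its word gives $\mu<1$.

Repeat letters until $d=8$, and multiply every $M_{a,j}$ by $4/\vartheta$. The condition of Proposition 3.3 then holds exactly when the original family has $\mu<1$. ∎

**Remark 4.5.** The $H_2$ and $H_\infty$ problems of [1] contain stabilization as the case of zero output. With the period free, they therefore inherit the NP-hardness and undecidability statements above.

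## 5. Examples

**Example 5.1 (Gilbert–Elliott channel).** Let $\mathcal H\subset\{1,2,\dots\}$ be the halting set, and put $\alpha=\sum_{i\in\mathcal H}4^{-i}$. This number is lower semicomputable but not computable. Take either system that Theorem 4.1 associates with $\alpha$, together with its class of controllers.

If the channel leaves its bad state with probability $q$, then $\vartheta=1-q$. The system is stabilizable exactly when $q>1-\alpha$. Thus, for this one system, no algorithm can decide which rational values of $q$ suffice. The criterion depends on the mean outage duration $1/q$ and not on the fraction of time at which the mode is observed. This is an extreme form of the effect seen numerically in [1, Section 5].

**Example 5.2 (Periodic observation with failures).** Suppose that the mode is sampled every $\ell$ steps and that each sample is lost independently with a rational probability $\epsilon$. Then $\vartheta=\epsilon^{1/\ell}$. For $\epsilon=0$, the process is a cycle with one observing state, and $L=\ell-1$. Theorems 4.2–4.4 cover all cases.

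| Observation process | Problem 2.3 |
|---|---|
| $\epsilon=0$ and $\ell\le2$ | equivalent to the LMI (7) |
| $\epsilon=0$ and $\ell\ge3$ | decidable and NP-hard |
| $\epsilon>0$ and any $\ell$ | undecidable |

## 6. Conclusion

We have shown that the positive critical failure probabilities of rational Markov jump linear systems are exactly the lower semicomputable numbers in $(0,1]$, both for periodic gains and for arbitrary causal controllers. When outages can be arbitrarily long, no terminating test can replace the sufficient conditions of [1]. When misses are isolated and there is one observing state, an exact LMI is available.

Our constructions use many modes and exact algebraic relations. They do not address generic systems or systems with two modes. For $L=1$ with several observing states, we have proved only decidability.

## References

1. M. Ogura, A. Cetinkaya, T. Hayakawa, V. M. Preciado. State feedback control of Markov jump linear systems with hidden-Markov mode observation. arXiv:1508.00232, 2015.
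2. O. L. V. Costa, M. D. Fragoso, R. P. Marques. *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.
3. J. B. R. do Val, J. C. Geromel, A. P. C. Gonçalves. The $H_2$-control for jump linear systems: cluster observations of the Markov state. *Automatica* 38, 2002.
4. O. L. V. Costa, M. D. Fragoso, M. G. Todorov. A detector-based approach for the $H_2$ control of Markov jump linear systems with partial information. *IEEE Trans. Automat. Control* 60, 2015.
5. A. Cetinkaya, T. Hayakawa. Feedback control of switched stochastic systems using randomly available active mode information. *Automatica* 52, 2015.
6. F. Xue, L. Guo. Necessary and sufficient conditions for adaptive stabilizability of jump linear systems. *Commun. Inf. Syst.* 1, 2001.
7. Z. Guo. Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems. arXiv:2610.34197, 2026.
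8. Y. Zacchia Lun, A. D'Innocenzo. Stabilizability of Markov jump linear systems modeling wireless networked control scenarios. arXiv:1907.12403, 2019.
9. B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, S. S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control* 49, 2004.
10. S. Y. Park, A. Sahai. Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. *American Control Conference*, 2011.
11. V. D. Blondel, J. N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.* 35, 1997.
12. A. A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.
13. J. N. Tsitsiklis, V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate. *Math. Control Signals Systems* 10, 1997.
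14. O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.
15. M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.* 171, 2010.
16. C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, W. K. Wootters. Mixed-state entanglement and quantum error correction. *Phys. Rev. A* 54, 1996.
17. P. Bell, V. Halava, T. Harju, J. Karhumäki, I. Potapov. Matrix equations and Hilbert's tenth problem. *Internat. J. Algebra Comput.* 18, 2008.
18. V. D. Blondel, J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41, 2000.
19. Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
20. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
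21. J. Cassaigne, V. Halava, T. Harju, F. Nicolas. Tighter undecidability bounds for matrix mortality, zero-in-the-corner problems, and more. arXiv:1404.0644, 2014.
22. V. D. Blondel, V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory Comput. Syst.* 36, 2003.
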